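# When Uniform Vector Quantizers Are Suboptimal for Heavy-Tailed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeddine, Fahs and Abou-Faycal measure the distortion of a heavy-tailed source by the $\alpha$-strength of the error, and find that uniform scalar quantizers are optimal at high rate. We ask whether this remains true in dimension $d\ge2$. We compare the best entropy-coded quantizer with the best uniform one (periodic, with cells of equal volume). The source has finite entropy and a uniformly continuous log-density, and the high-rate limit is taken first. For each fixed $0<\alpha<2$, we determine both excess rates to within $o(1)$ nats per vector as $d\to\infty$. Their limiting difference is an explicit functional of the Mittag-Leffler density. It is zero for $\alpha\le1$, positive for $4/3\le\alpha<2$, and unbounded as $\alpha\to2$. As $\alpha\to0$, uniform quantizers are asymptotically optimal if and only if $\alpha\log d\to\infty$, and the sphere bound is asymptotically attainable if and only if $\alpha\log d\to0$. In the plane, the hexagonal quantizer is strictly suboptimal for $\alpha\le1/12$.

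## I. Introduction

In 1968, Gish and Pierce showed that an entropy-coded scalar quantizer should be uniform at high rate [2]. For vectors under power distortions, Zador [3] and Gray, Linder and Li [4] reduced the high-rate problem to a constant that does not depend on the source. Gersho conjectured that this constant is attained by a tiling with congruent cells [5]. Lattice quantizers have since become the standard choice, and under squared error their loss per component vanishes in high dimension [6].

Squared error is poorly suited to $\alpha$-stable sources, which have infinite variance. A substitute is the *strength*, introduced by Fahs and Abou-Faycal [7] and studied in the Cauchy case by Verdú [8]. Ezzeddine, Fahs and Abou-Faycal [1] derived the rate-distortion functions of stable scalars and vectors under a constraint on the strength of the error. Using a high-resolution approximation, they also extended the conclusion of Gish and Pierce to scalar quantizers under this constraint.

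This leaves a natural question: *are uniform vector quantizers optimal under the strength?* Two features of the strength give reason for doubt:

1. Its cost function grows only logarithmically, so very large cells are cheap.
2. For small $\alpha$ it is nearly a pure logarithm over many scales, so mixing cell sizes costs almost nothing.

We know of no earlier treatment of this question. Koch and Vazquez-Vilar [9] prove a sphere bound for entropy-coded quantization under power distortions. Dereich and Vormoor [10] treat Orlicz norms, which are defined implicitly as the strength is, but at fixed rate. Ling and Li [11] use periodic quantizers with unequal cells to obtain a prescribed error law. Our contributions are three-fold:

- First, for every fixed $\alpha\in(0,2)$, we find the high-rate losses of optimal and of uniform quantizers to within $o(1)$ as $d\to\infty$. They agree for $\alpha\le1$. For $4/3\le\alpha<2$, the optimal loss is smaller by a positive constant, and it is approached by time-sharing two dilates of one lattice.
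- Second, we show that the regime $\alpha\to0$ is governed by the product $\alpha\log d$. In particular, there is an absolute $c>0$ such that uniform quantizers waste at least $c$ nats per vector whenever $d\ge2$ and $\alpha\le c/\log d$.
- Finally, we improve explicitly on the hexagonal quantizer for $\alpha\le1/12$. The same construction works for the $p$-th moment distortion with $p\le1/100$.

Section II collects preliminaries. Section III reduces the high-rate problem to a geometric one, Section IV states the main results, and Section V concludes. The proofs are in the appendices.

***Notations:*** Logarithms are natural and rates are in nats per vector. We write $\|\cdot\|$ for the Euclidean norm, $|C|$ for the volume of a set, $V_d$ for the volume of the unit ball, and $\gamma_{\rm e}$ for Euler's constant. We put $t_\pm=\max(\pm t,0)$. The variable $\mathcal E$ is standard exponential.

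## II. Preliminaries

### A. Stable Vectors and the Strength

Let $0<\alpha<2$ and $\beta=\alpha/2$. The reference vector $Z\in\mathbb R^d$ has characteristic function $\exp(-\|\theta\|^\alpha/\alpha)$. It is a constant multiple of $A^{1/2}G$, where $G$ is standard Gaussian and $A>0$ is independent of $G$ with $\mathsf Ee^{-tA}=e^{-t^\beta}$. Put
$$\rho=-\log f_Z,\qquad h_Z=\mathsf E\rho(Z).$$
The function $\rho$ is smooth, and is a strictly increasing, unbounded function of the norm.

**Definition 1** ([7], [1]). The *strength* of a random vector $X$ is
$$s_\alpha(X)=\inf\{s>0:\ \mathsf E\rho(X/s)\le h_Z\}.$$

The Shannon lower bound under the constraint $s_\alpha(X-\hat X)\le D$ is
$$R_L(D)=h(X)-h_Z-d\log D .$$
For $X=sZ$ and $D\le s$ it equals the rate-distortion function $d\log(s/D)$. (This is [1, Theorem 3], where the formula is printed without the factor $d$.)

### B. The Mittag-Leffler Density

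The variable $A^{-\beta}$ has the density
$$M_\beta(x)=\sum_{n\ge0}\frac{(-x)^n}{n!\,\Gamma(1-\beta-\beta n)},$$
which is positive on $[0,\infty)$. Its moments are $\mathsf EA^{-\beta z}=\Gamma(1+z)/\Gamma(1+\beta z)$ for $\operatorname{Re}z>-1$. Its geometric mean is therefore
$$x_\beta=e^{-\gamma_{\rm e}(1-\beta)} .$$
We also write $M_0(x)=e^{-x}$ and $x_0=e^{-\gamma_{\rm e}}$. We use the following published facts.

**Properties 1.**

1. (Ferreira and Simon [13].) $M_\beta$ is unimodal. It is log-concave for $\beta\le0.77$. Since $M_\beta'(0)=-1/\Gamma(1-2\beta)$, it is therefore nonincreasing for $\beta\le1/2$.
2. (Kanter [14].) $A^{-\beta}$ has the law of $(\mathcal E/K_\beta(\Theta))^{1-\beta}$, where $\Theta$ is uniform on $(0,\pi)$ and independent of $\mathcal E$, and
$$K_\beta(u)=\frac{\sin((1-\beta)u)}{\sin u}\Big(\frac{\sin\beta u}{\sin u}\Big)^{\beta/(1-\beta)} .$$

## III. The High-Rate Quantization Problem

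A quantizer is a countable Borel partition of $\mathbb R^d$ with a representation point for each cell. Its rate is the entropy $H(J)$ of the cell index. Let $H^*(D)$ be the infimum of the rates of all quantizers with $s_\alpha(X-\hat X)\le D$.

**Definition 2.** A *pattern* is a quantizer that is periodic under a lattice and has finitely many cells per period, all bounded. It is *uniform* if all its cells have the same volume.

Uniform patterns include all lattice quantizers and all periodic tilings by congruent bounded cells.

Apply a pattern $\mathcal P$ to a uniform point of one period. Let $N$ be the error and $v$ the volume of the cell containing the point. The *loss* of $\mathcal P$ is the scale-invariant quantity
$$L(\mathcal P)=h_Z+d\log s_\alpha(N)-\mathsf E\log v. \tag{1}$$
Let $L^*=L^*(d,\alpha)$ be its infimum over all patterns, and $L^u=L^u(d,\alpha)$ its infimum over uniform ones.

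We also allow *random patterns* with $N$ bounded and $\log v$ integrable. The law of $(N,v)$ in (1) then includes the choice of the pattern.

**Theorem 1.** *Let $X$ have a positive density $f$ such that $\log f$ is uniformly continuous and $\mathsf E|\log f(X)|<\infty$.*

1. *For the dilates $\Delta\mathcal P$ of a pattern, $H(J)-R_L(s_\alpha(X-\hat X))\to L(\mathcal P)$ as $\Delta\to0$.*
2. *Every random pattern has loss at least $L^*$.*
3. *$H^*(D)-R_L(D)\to L^*$ as $D\to0$.*

This is the analogue for the strength of the theorem of [3], [4]. Its hypotheses hold for isotropic stable vectors of index below 2 and for Student vectors. Thus $L^u-L^*$ is the rate wasted by insisting on a uniform quantizer.

## IV. Uniform and Optimal Vector Quantizers

### A. Fixed $\alpha$ and High Dimension

**Theorem 2.** *Fix $0<\alpha<2$ and let*
$$g(\alpha)=\log\frac{\max_{x\ge x_\beta}M_\beta(x)}{M_\beta(x_\beta)} .$$
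*As $d\to\infty$,*
$$L^u=\log\frac{d}{\alpha M_\beta(x_\beta)}-\frac{\alpha\gamma_{\rm e}}2+o(1),\qquad L^*=L^u-g(\alpha)+o(1).$$
*Moreover, $g(\alpha)=0$ for $\alpha\le1$, $g(\alpha)>0$ for $4/3\le\alpha<2$, and $g(\alpha)\to\infty$ as $\alpha\to2$.*

For the Cauchy strength, $M_{1/2}(x)=\pi^{-1/2}e^{-x^2/4}$, so both losses equal
$$\log d+\tfrac12\log\pi-\tfrac12\gamma_{\rm e}+\tfrac14e^{-\gamma_{\rm e}}+o(1).$$

The gain $g$ has a simple origin. The derivative of $\rho$ with respect to $\log\|x\|$ tends to $d+\alpha$ at infinity. When $g>0$ and $d$ is large, it exceeds this limit at the typical error of a good uniform quantizer. It then pays to enlarge the cells enormously on a small part of space and to shrink them everywhere else.

**Remark 1.** For $1<\alpha<4/3$, log-concavity shows that $g(\alpha)>0$ exactly when $M_\beta'(x_\beta)>0$. Evaluating the series suggests a single sign change, near $\alpha=1.28$. We neither prove nor use this.

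### B. Very Heavy Tails

Define the *sphere bound*
$$L^\circ=\log(d/\alpha)+\gamma_{\rm e}+e^{-\gamma_{\rm e}}-1 .$$
As $\alpha\to0$, this is the value of (1), up to $o(1)$, for a fictitious tiling by equal balls.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold along every sequence of pairs $(d,\alpha)$ with $d\ge2$ and $\alpha\to0$.*

1. *$\liminf(L^u-L^\circ)\ge c_0$. If $d\to\infty$, then $L^u-L^\circ\to1-\gamma_{\rm e}$.*
2. *$\liminf(L^*-L^\circ)\ge0$, and $L^*-L^\circ\to0$ if and only if $\alpha\log d\to0$.*
3. *$L^u-L^*\to0$ if and only if $\alpha\log d\to\infty$.*

*Consequently, for some absolute $c>0$, we have $L^u-L^*\ge c$ whenever $d\ge2$ and $\alpha\le c/\log d$.*

The quantizers that approach $L^\circ$ fill space with balls of rapidly decreasing radii, in a random version of the Apollonian packing.

### C. The Plane

**Theorem 4.** *Let $d=2$. The hexagonal pattern attains $L^u$ for every $\alpha\in(0,2)$, and $L^*<L^u$ for $0<\alpha\le1/12$. Both statements remain true when $s_\alpha(N)$ is replaced in (1) by $(\mathsf E\|N\|^p)^{1/p}$ with $0<p\le1/100$.*

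The first assertion is a direct consequence of Fejes Tóth's moment theorem. The improvement comes from turning small discs around some vertices of the hexagonal tiling into separate cells. In particular, the entropy-coded form of Gersho's conjecture fails for these fractional moments.

## V. Conclusion

Under the strength, uniform vector quantizers can be suboptimal at high rate for two different reasons. For $4/3\le\alpha<2$ and large $d$, a few very large cells help. For $\alpha\le c/\log d$, small round cells help. For fixed $\alpha\le1$, uniform quantizers are optimal to within $o(1)$ as $d\to\infty$.

These gains are per vector, not per component, and we give no explicit dimension from which the gain in Theorem 2 appears. Exact optimality in a given dimension, for instance of hexagons under the Cauchy strength, is not settled here.

## Appendix A: Some Properties of the Strength and of the Loss

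Limits in this appendix are taken in one of two regimes:

- (I) $\alpha$ is fixed and $d\to\infty$;
- (II) $\alpha\to0$ and $d\ge2$ is arbitrary.

In both, $\alpha/d\to0$. We write $b=\lim\beta$.

Let $\mu=\mathsf E\log\|Z\|$, let $m$ be the density of $S=(e^{-\mu}\|Z\|)^{-\alpha}$, and put $\omega(y)=-\log m(e^{-y})$. Polar coordinates give
$$\rho(x)=\log\frac d\alpha+\log(V_d\|x\|^d)+y+\omega(y),\qquad y=\alpha(\log\|x\|-\mu). \tag{2}$$
In particular, $(1+d/\alpha)y+\omega(y)$ is increasing in $y$. Put
$$m_\infty(s)=x_bM_b(x_bs),\qquad \omega_\infty(y)=-\log m_\infty(e^{-y}).$$

**Lemma 1.** *For each fixed $k\ge0$, $s^km(s)\to s^km_\infty(s)$ uniformly on $[0,\infty)$.*

*Proof.* Write $S=\Xi A^{-\beta}/x_\beta$ with $\Xi=\exp(-\alpha(\log\|G\|-\mathsf E\log\|G\|))$. With $\psi$ the digamma function, for every fixed real $j$,
$$\log\mathsf E\,\Xi^j=\log\frac{\Gamma(d/2-j\beta)}{\Gamma(d/2)}+j\beta\,\psi(d/2)=O(\alpha^2/d).$$
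So $\Xi^j\to1$ in $L^2$. With $F_\beta(s)=s^kx_\beta M_\beta(x_\beta s)$, we have
$$s^km(s)=\mathsf E[\Xi^{k-1}F_\beta(s/\Xi)].$$
The function $F_b$ is continuous on $[0,\infty)$. It vanishes at infinity, by unimodality and finiteness of the moments. Hence $F_b(e^t)$ is bounded and uniformly continuous, which settles regime (I).

In regime (II) we also need $F_\beta\to F_0$ uniformly. On compact sets this follows from the series. For the tails, monotonicity of $M_\beta$ gives $x^{k+1}M_\beta(x)\le(k+1)\mathsf EA^{-\beta k}=O(1)$. ∎

We record three consequences.

- On each half-line $[-K,\infty)$, the function $\omega_\infty$ is bounded and $\omega\to\omega_\infty$ uniformly.
- The cases $k=0,1$ give $\omega(y)\ge y_--C$ for a constant $C$.
- The entropy $h(S)$ is bounded, since $-C\le h(S)\le1+\log\mathsf ES$.

For a pattern, possibly random, define the *shape variable* $W$ and the *cell radius* $r$ by
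$$W=\log(V_d\|N\|^d/v),\qquad v=V_dr^d .$$
The part of a cell where $e^W\le u$ lies in a ball of volume $uv$. Hence
$$\Pr(e^W\le u)\le u,\qquad \mathsf EW_-\le1,\qquad \mathsf E|W|\le\mathsf EW+2. \tag{3}$$

Now scale the pattern so that $s_\alpha(N)=1$, that is, $\mathsf E\rho(N)=\mathsf E\rho(Z)$. Put $Y=\alpha(\log\|N\|-\mu)$ and $\ell=L(\mathcal P)-\log(d/\alpha)$. Then (1) and (2) give
$$(1+d/\alpha)\,\mathsf EY+\mathsf E\omega(Y)=h(S), \tag{4}$$
$$\ell=\mathsf EW+\mathsf EY+\mathsf E\omega(Y). \tag{5}$$
We also have
$$\alpha(\log r-\mu)=Y-\alpha W/d. \tag{6}$$

**Lemma 2.** *Consider a sequence of patterns, possibly random.*

1. *If $\ell$ is bounded above, then $\mathsf E|W|$ and $\mathsf E|Y|$ are bounded and $\mathsf EY\to0$. Moreover, for each $k\ge0$,*
$$\liminf\mathsf E\omega(Y)\ge-\log\sup_s s^km_\infty(s). \tag{7}$$
2. *Let the patterns be given at any scale, and put $T=\alpha\log\|N\|$. Suppose that $T\to T_\infty$ in law, that $\mathsf ET\to t\in\mathbb R$, and that for some constants $K,C$,*
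$$\Pr(T\le-K-y)\le Ce^{-dy/\alpha}\qquad(y\ge0). \tag{8}$$
*Then $\ell=\mathsf EW+\mathsf E\omega_\infty(T_\infty-t)+o(1)$.*

In part 2, $t$ need not equal $\mathsf ET_\infty$.

*Proof.* 1) Eliminating $\mathsf EY$ from (4) and (5) gives
$$\ell=\mathsf EW+\frac{d\,\mathsf E\omega(Y)+\alpha h(S)}{d+\alpha}.$$
Both $\mathsf EW$ and $\mathsf E\omega(Y)$ are bounded below, so both are bounded. Then (4) gives $\mathsf EY\to0$. The bounds on $\mathsf E|W|$ and $\mathsf E|Y|$ follow from (3) and $\omega(y)\ge y_--C$. Finally, $\omega(y)+ky\ge-\log\sup_ss^km(s)$, so Lemma 1 gives (7).

2) On the event $T\le-K-1$, the monotonicity noted after (2) gives
$$\omega(T+c)\le\omega(c-K-1)+(1+d/\alpha)(-K-1-T).$$
Also, $\omega$ is bounded below. By (8), this event contributes $O(e^{-d/\alpha})$ to $\mathsf E\omega(T+c)$ for bounded $c$. Off this event we use the uniform convergence of $\omega$. Hence $\mathsf E\omega(T+c)\to\mathsf E\omega_\infty(T_\infty+c_\infty)$ whenever $c\to c_\infty$.

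After normalization, $Y=T+c$, where $c$ solves (4). The left side of (4) increases with $c$, and tends to $\pm\infty$ at $c=-t\pm\epsilon$ for any $\epsilon>0$. So $c\to-t$, and (5) concludes. ∎

**Lemma 3.** *If $2/3\le\beta<1$, then $M_\beta$ is not nonincreasing on $[x_\beta,\infty)$.*

*Proof.* Put $\delta=1/\beta-1\in(0,1/2]$. Let $I_{-1}=-M_\beta'$ and
$$I_s(x)=\frac1{\Gamma(1+s)}\int_0^\infty y^s\,\big(-M_\beta'(x+y)\big)\,dy\qquad(s>-1).$$
These functions are continuous. By unimodality, $|M_\beta'|$ has finite moments. Fubini's theorem and the moment formula therefore give, for $\operatorname{Re}z>0$,
$$\int_0^\infty x^zI_s(x)\,dx=\frac{\Gamma(1+z)}{\Gamma(1+\beta(z+s))}.$$
Comparing Mellin transforms, we obtain
$$xI_s(x)+sI_{s+1}(x)=(1+\delta)I_{s-\delta}(x),\qquad s\in\{0,-\delta\}. \tag{9}$$

Set $x=x_\beta$ and suppose that $M_\beta$ is nonincreasing on $[x,\infty)$. Let $\xi>0$ have density proportional to $y^{-\delta}(-M_\beta'(x+y))$, and let $q=(\mathsf E\xi^\delta)^{1/\delta}$. The case $s=0$ of (9) reads
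$$xq^\delta=\frac{1+\delta}{\Gamma(1-\delta)}. \tag{10}$$
Jensen's inequality gives $\mathsf E\xi\ge q$ and $\mathsf E\xi^{-\delta}\ge q^{-\delta}$. For $\delta<1/2$, the case $s=-\delta$ and (10) then give
$$x=\frac{\delta\,\mathsf E\xi}{1-\delta}+\frac{(1+\delta)\Gamma(1-\delta)}{\Gamma(1-2\delta)}\,\mathsf E\xi^{-\delta}
\ \ge\ \frac{\delta q}{1-\delta}+\frac{\Gamma(1-\delta)^2}{\Gamma(1-2\delta)}\,x .$$
The last coefficient equals $(1-2\delta)\int_0^1(t(1-t))^{-\delta}dt$, which is at least $(1-2\delta)/(1-\delta)$. Hence $q\le x$. For $\delta=1/2$, the same conclusion follows from (9) and $I_{-1}(x)\ge0$.

Since $x^{1+\delta}=e^{-\gamma_{\rm e}\delta}$, equation (10) now yields
$$\log(1+\delta)+\gamma_{\rm e}\delta-\log\Gamma(1-\delta)\le0 .$$
The left side is concave in $\delta$, vanishes at $0$, and exceeds $0.12$ at $1/2$. It is therefore positive on $(0,1/2]$, a contradiction. ∎

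## Appendix B: Bounds on the Shape Variable

The next lemma says that balls of comparable radii cannot cover appreciably more than randomly placed ones. Hoehner and Kur [12] study this question for congruent spherical caps. Here the radii must be allowed to differ.

**Lemma 4.** *Fix $u>0$ and let $d\to\infty$. Consider periodic families of balls, finitely many per period, with radii in $[1,d^{1/10}]$ and total volume at most $u$ per unit volume. They leave uncovered a fraction at least $e^{-u}-o(1)$ of space.*

*Proof.* **Step 1: half-spaces.** Let $G_j$ be jointly Gaussian standard variables with correlations $c_{jk}$. Let $a_j\ge a\ge1$, $p_j=\Pr(G_j>a_j)$ and $\lambda=\sum p_j<\infty$. We claim that, for $0<\eta\le1/2$,
$$\Pr(G_j\le a_j\ \forall j)\ge e^{-\lambda}-2\eta\lambda^2-\lambda e^{-\eta a^2/4}. \tag{11}$$
It suffices to treat finite families. Let $G_j^t=\sqrt{1-t}\,G_j+\sqrt t\,G_j'$, with independent standard Gaussian $G_j'$, and let $P(t)=\Pr(G_j^t\le a_j\ \forall j)$.

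By Plackett's identity [15], the derivative of such a probability in one correlation lies between $0$ and the corresponding bivariate density at $(a_j,a_k)$. At correlation $-s\le0$, that density is at most $\phi(a_j)\phi(a_k)e^{-sa_ja_k}$, where $\phi$ is the standard normal density. This uses $a_j^2+a_k^2\ge1$ and $-\log(1-s^2)\le s^2/(1-s^2)$. Since $\phi(a_j)/a_j\le2p_j$, we get for $0<t\le\eta$
$$P'(t)\le\sum_{j<k:\ c_{jk}<0}\phi(a_j)\phi(a_k)\,|c_{jk}|\,e^{-|c_{jk}|a_ja_k/2}\le\sum_{j<k}\frac{\phi(a_j)\phi(a_k)}{a_ja_k}\le2\lambda^2 .$$

Let $q_j=\Pr(G_j^\eta>a_j\mid G_j)$. Conditional independence and Jensen's inequality give
$$P(\eta)=\mathsf E\prod_j(1-q_j)\ge\mathsf Ee^{-\sum q_j}-\sum_j\mathsf Eq_j^2\ge e^{-\lambda}-\sum_j\mathsf Eq_j^2 .$$
Here $\mathsf Eq_j^2$ is the probability that two standard Gaussians with correlation $1-\eta$ both exceed $a_j$. Considering their sum,
$$\mathsf Eq_j^2\le\Pr\big(G_j>a_j/\sqrt{1-\eta/2}\big)\le p_je^{-\eta a^2/4}.$$
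This proves (11).

**Step 2: balls.** Let the balls $B_j$ have centres $y_j$ and radii $r_j$. Let $U$ be uniform on one period and $G$ an independent standard Gaussian vector. Put
$$\sigma=d^{-4/5},\qquad U'=U+\sigma G,\qquad \zeta=\sigma^2(\|G\|^2-d),$$
and define the events $H_j=\{\|U'-y_j\|^2\le r_j^2+\zeta\}$. Given $G$, the point $U'$ is uniform modulo the periods. Therefore
$$\sum_j\Pr\big(H_j\,\triangle\,\{U'\in B_j\}\big)\le u\,\mathsf E\big(e^{d|\zeta|/2}-1\big)=o(1),$$
because $d\zeta=d^{-3/5}(\|G\|^2-d)$. It suffices to bound from below the probability that no $H_j$ occurs.

Given $U$, the event $H_j$ is a half-space for $G$. With $D_j=\|U-y_j\|$, its threshold is
$$a_j=\frac{D_j^2+\sigma^2d-r_j^2}{2\sigma D_j}.$$
Fix $a\ge1$. If $a_j<a$, then $(D_j-a\sigma)^2<r_j^2-\sigma^2(d-a^2)$. With $k_j=\sigma d/r_j\ge d^{1/10}$, this implies
$$(D_j/r_j)^d\le\exp\big(ak_j-\tfrac12k_j^2(1-a^2/d)\big)=o(1),$$
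uniformly in $j$. By a union bound, all $a_j\ge a$ with probability $1-o(1)$.

The variable $\lambda=\sum_j\Pr(H_j\mid U)$ has mean at most $u+o(1)$. Fix $K>0$. Apply (11) where $\lambda\le K$, and the trivial bound $0\ge e^{-\lambda}-e^{-K}$ elsewhere. By Jensen's inequality,
$$\Pr(\text{no }H_j\text{ occurs})\ge e^{-u}-e^{-K}-2\eta K^2-Ke^{-\eta a^2/4}-o(1).$$
Let $a\to\infty$, then $\eta\to0$, then $K\to\infty$. ∎

**Lemma 5.**

1. *Let $d\to\infty$. Consider non-random patterns for which $r$ lies, with probability $1-o(1)$, in an interval whose endpoints have ratio $d^{1/10}$. Then $\liminf\Pr(e^W>u)\ge e^{-u}$ for all $u>0$, and $\liminf\mathsf EW\ge-\gamma_{\rm e}$.*
2. *There are lattices $\Lambda_d$ of covolume $V_d$ whose nearest-point patterns have shape variables $W_0$ with $\mathsf EW_0\le\log2$ for all $d\ge2$, and $\mathsf EW_0\to-\gamma_{\rm e}$.*
3. *There is an absolute $c_0>0$ such that $\mathsf EW\ge-1+c_0$ for every uniform pattern in every dimension $d\ge2$.*

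*Proof.* We use
$$\mathsf EW=\int_0^\infty\Pr(W>t)\,dt-\int_{-\infty}^0\Pr(W\le t)\,dt. \tag{12}$$

1) For each cell with $r$ in the interval, take the ball of volume $uv$ about its representation point. These balls cover the event $\{e^W\le u\}$ up to probability $o(1)$. After rescaling, Lemma 4 gives the first claim. The second follows from (12), (3), Fatou's lemma and $\mathsf E\log\mathcal E=-\gamma_{\rm e}$.

2) Place balls of volume $u$ at the points of a Haar-random lattice of covolume 1. The mean uncovered fraction is at most $1/(1+u)$ for $d\ge2$ [17], and tends to $e^{-u}$ as $d\to\infty$ [16]. By (12) and dominated convergence, the average of $\mathsf EW$ over lattices is at most $\log2$ and tends to $-\gamma_{\rm e}$. Choose a lattice no worse than the average, and use part 1 for the matching lower bound.

3) By part 1, it suffices to rule out $\mathsf EW\to-1$ in a fixed dimension. Let $\epsilon=\Pr(W>0)$. For $t<0$ we have $\Pr(W\le t)\le\min(e^t,1-\epsilon)$, so (12) forces $\epsilon\to0$.

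Scale the cells $C_j$ to volume $V_d$, and let $B_j$ be the unit balls about their representation points. The average of $|B_j\setminus C_j|/V_d=|C_j\setminus B_j|/V_d$ is $\epsilon$. Discard the balls for which this ratio exceeds $\sqrt\epsilon$, a fraction at most $\sqrt\epsilon$ of them. Any two remaining balls overlap in volume at most $2\sqrt\epsilon\,V_d$, so their centres are at distance at least $2-o(1)$. This gives packings by congruent balls with density tending to 1, which is impossible for $d\ge2$ [18]. ∎

Our constructions use one more inequality. Give each cell a weight $w>0$, with mean total weight $\Sigma$ per unit volume. Since $\mathsf E\log(w/v)\le\mathsf E(w/v)-1$,
$$\mathsf EW\le\mathsf E\log(V_d\|N\|^d/w)+\Sigma-1. \tag{13}$$

## Appendix C: Proofs of Theorems 1–4

### A. Proof of Theorem 1

1) On each period of $\Delta\mathcal P$, the density $f$ is constant up to a factor $e^{o(1)}$, uniformly over the periods. Hence
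$$H(J)=h(X)-d\log\Delta-\mathsf E\log v+o(1),\qquad s_\alpha(X-\hat X)=\Delta\,(s_\alpha(N)+o(1)).$$
This proves part 1 and the upper bound in part 3.

2) For $t>\rho(0)$, let $F(t)$ be the infimum of $-\mathsf E\log v$ over patterns with $\mathsf E\rho(N)<t$. Small cubes show that $F(t)<\infty$. Gibbs' inequality in each cell gives $F(t)\ge-t$. By scaling, $F(h_Z)=L^*-h_Z$.

The function $F$ is nonincreasing, and we claim that it is convex. Given two patterns, split a cube of large side $n$ into two slabs of prescribed proportions. Fill each slab with the whole cells of one pattern that it contains. Cut the remainder along unit cubes, and represent each piece by one of its points. There are $O(n^{d-1})$ such pieces, each with bounded error and with $|v\log v|\le1/e$. Repeating the cube periodically therefore realizes the corresponding convex combination of the pairs $(\mathsf E\rho(N),\mathsf E\log v)$, up to $o(1)$.

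A supporting line of $F$ at $h_Z$ gives $\lambda\ge0$ such that every pattern satisfies
$$h_Z-\mathsf E\log v+\lambda(\mathsf E\rho(N)-h_Z)\ge L^*. \tag{14}$$
Averaging (14) over a random pattern of strength 1 proves part 2.

3) Inequality (14) extends to countable quantizers of a cube with $\mathsf E\rho(N)<\infty$. To see this, merge all but finitely many cells into one, represented by a point of the cube. This does not increase $-\mathsf E\log v$, and changes $\mathsf E\rho(N)$ arbitrarily little.

Fix $\epsilon\in(0,1)$, and tile space by equal cubes on which $\log f$ varies by at most $\epsilon$. The index $Q$ of the cube containing $X$ has finite entropy. Take quantizers of finite rate and distortion at most $D\to0$, and put $N=(X-\hat X)/D$. Then $\mathsf E\rho(N)\le h_Z$, so $\hat X\to X$ in probability. Lower semicontinuity of mutual information gives $I(Q;\hat X)\to H(Q)$, and hence $H(Q\mid J)\to0$.

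Intersect the cells with the cubes, and let $D^dv$ be the volume of the piece containing $X$. Put
$$\chi=h_Z-\log v+\lambda(\rho(N)-h_Z)-L^* .$$
The probability of that piece is at most $e^\epsilon f(X)D^dv$. Thus
$$H(J)-R_L(D)\ge h_Z-\mathsf E\log v-\epsilon-o(1)\ge L^*+\mathsf E\chi-\epsilon-o(1).$$

Let $\tilde{\mathsf E}$ refer to the density obtained by averaging $f$ on each cube. By (14), $\tilde{\mathsf E}\chi\ge0$, and so
$$\mathsf E\chi\ge-(e^\epsilon-e^{-\epsilon})\,\tilde{\mathsf E}\chi_- .$$
Since $f_Z$ is radially decreasing, $\log(V_d\|x\|^d)\le\rho(x)$. Hence $\chi_-\le C+W_-+\rho(N)-\rho(0)$, where $C=C(d,\alpha)$. It follows that $\tilde{\mathsf E}\chi_-\le C+1+e(h_Z-\rho(0))$. Letting $D\to0$ and then $\epsilon\to0$ concludes. ∎

### B. Proof of Theorem 2

We are in regime (I).

**Achievability.** Fix $t\ge0$. Use the pattern of $\Lambda_d$ with probability $1-1/d$, and its dilate by $e^{dt/\alpha}$ with probability $1/d$. The shape variable has the law of $W_0$. The variable $T$ equals $\alpha W_0/d$ in the first case and $\alpha W_0/d+dt$ in the second. Thus $T\to0$ in law and $\mathsf ET\to t$, and (8) holds by (3). Lemmas 2 and 5 give
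$$\ell\to-\gamma_{\rm e}-\log m_\infty(e^t)=-\beta\gamma_{\rm e}-\log M_\beta(x_\beta e^t).$$
For $t=0$ the pattern is uniform, and this is the claimed upper bound on $L^u$. Optimizing over $t$ and using Theorem 1(2) gives the upper bound on $L^*$.

**Converse.** Take non-random patterns within $o(1)$ of $L^*$, or uniform ones within $o(1)$ of $L^u$. Then $\ell$ is bounded above. By Lemma 2(1), equation (6) and Markov's inequality,
$$\Pr\big(|\log r-\mu|>\tfrac1{20}\log d\big)=O\Big(\frac1{\alpha\log d}\Big). \tag{15}$$
So $\liminf\mathsf EW\ge-\gamma_{\rm e}$ by Lemma 5(1). In view of (5), it remains to bound $\mathsf E\omega(Y)$.

For uniform patterns, $r$ is constant. Then (6) and $\mathsf EY\to0$ give $Y\to0$ in probability, so $\liminf\mathsf E\omega(Y)\ge-\log m_\infty(1)$.

For general patterns, (7) gives
$$\liminf\mathsf E\omega(Y)\ge-\log\max_{s\ge1}m_\infty(s)$$
with the following choice of $k$. If $m_\infty$ attains its maximum in $[1,\infty)$, take $k=0$. Otherwise $\beta<2/3$, by unimodality and Lemma 3, so $m_\infty$ is log-concave. Take $k=-m_\infty'(1)/m_\infty(1)\ge0$. Then $s^km_\infty(s)$ is log-concave and stationary at $s=1$, so its supremum is $m_\infty(1)$.

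**The function $g$.** Properties 1(1) give $g=0$ for $\alpha\le1$. Lemma 3 and unimodality give $g>0$ for $\alpha\ge4/3$.

Now let $\epsilon=1-\beta\to0$. By Properties 1(2),
$$\epsilon xM_\beta(x)=\mathsf E[\xi e^{-\xi}],\qquad \xi=x^{1/\epsilon}K_\beta(\Theta),$$
and $K_\beta(u)/\epsilon\to(u/\sin u)e^{-u\cot u}$. At $x=x_\beta$ we have $\xi\to0$, so the expectation tends to 0. At $x=\epsilon^{-\epsilon}>x_\beta$ it tends to a positive limit. Both points tend to 1, so $g\to\infty$. ∎

### C. Proof of Theorem 3

We are in regime (II), where $\omega_\infty(y)=\gamma_{\rm e}+e^{-\gamma_{\rm e}-y}$. Put $\omega_0=\omega_\infty(0)$, so that $L^\circ=\log(d/\alpha)+\omega_0-1$.

**Step 1: lower bounds and lattices.** For $k=e^{-\gamma_{\rm e}}$, the function $s^km_\infty(s)$ has its unique maximum at $s=1$ and vanishes at $0$ and $\infty$. By Lemmas 1 and 2(1), patterns with $\ell$ bounded above satisfy
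$$L(\mathcal P)-L^\circ=(1+\mathsf EW)+(\mathsf E\omega(Y)-\omega_0)+o(1). \tag{16}$$
The first bracket is nonnegative. The second is at least $-o(1)$, and can tend to 0 only if $Y\to0$ in probability. For the lattices $\Lambda_d$, Lemma 2(2) gives $\ell=\mathsf EW_0+\omega_0+o(1)$.

Together with Lemma 5, this proves part 1 and the first assertion of part 2.

If $\alpha\log d\to\infty$, then (15), Lemma 5(1) and (16) give $\liminf(L^*-L^\circ)\ge1-\gamma_{\rm e}$. Hence $L^u-L^*\to0$.

Suppose that $L^*-L^\circ\to0$ along a subsequence on which $\alpha\log d$ is bounded away from zero. Then $d\to\infty$, and near-optimal patterns have $\mathsf EW\to-1$ and $Y\to0$ in probability. By (6), $(\log r-\mu)/\log d\to0$ in probability. This contradicts Lemma 5(1), and proves the "only if" in part 2.

**Step 2: the case $\alpha\log d\to0$.** Fix $\eta\in(0,1)$, and put $n=\lceil\eta^{-2}\rceil$ and $r_k=(\eta/d)^k$. Work modulo an integer multiple of $\Lambda_d$ so large that balls of radius 2 embed in the torus.

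At stage $k=1,\dots,n$, consider the centres whose ball of radius $r_k$ misses all balls of earlier stages. On this set place a Poisson process of intensity $\eta/(V_dr_k^d)$, and add a ball of radius $r_k$ at each of its points. At the end, assign each covered point to the centre of a ball containing it. Assign the remaining points to their nearest point of $\Lambda_d$.

Let $\sigma$ be the mean total volume of the balls per unit volume. Let $p_k$ be the probability that a given point is uncovered after stage $k$, and let $p=p_n$. By stationarity, $p_k$ does not depend on the point.

By the Mecke formula for Poisson processes, any given point of a ball lies in no other ball with probability at least $e^{-\eta}$. Hence
$$1-p\le\sigma\le e^\eta(1-p).$$

A point farther than $2r_k$ from all earlier balls is covered at stage $k$ with probability $1-e^{-\eta}$. The probability of being uncovered but within $2r_k$ of an earlier ball is at most
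$$\big((1+2\eta/d)^d-1\big)\sigma\le\eta':=e^\eta(e^{2\eta}-1).$$
Therefore $p_k\le e^{-\eta}p_{k-1}+(1-e^{-\eta})\eta'$, and so $p\le e^{-1/\eta}+\eta'$.

Apply (13), with weight $V_dr_k^d$ for a ball of stage $k$ and weight $pV_d$ for a lattice point. On a ball, $d\log(\|N\|/r_k)$ is nonpositive and has mean $-1$. Keeping only the singly covered points of the balls, we get
$$\mathsf EW\le-e^{-\eta}\sigma+p(\log2-\log p)+\sigma+p-1 .$$
The right side tends to $-1$ as $\eta\to0$, uniformly in $d$.

For fixed $\eta$ we have $\alpha\log r_n\to0$. Also $\Pr(\|N\|\le r_ne^{-x})\le(\sigma+1)e^{-dx}$ for $x\ge0$, and $d\log\|N\|\le(W_0)_+$. So (8) holds and $T\to0$ in $L^1$. Lemma 2(2) gives $\ell=\mathsf EW+\omega_0+o(1)$. Using Theorem 1(2) and letting $\eta\to0$ completes part 2.

**Step 3: the case of bounded $\alpha\log d$.** To finish part 3, suppose that $\alpha\log d\to\tau<\infty$ along a subsequence. We show that $L^u-L^*$ does not tend to 0. If $\tau=0$, this follows from parts 1 and 2. Let $\tau>0$, so that $d\to\infty$, and put $a=3+e^\tau$.

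Regard $W_0(x)=d\log\operatorname{dist}(x,\Lambda_d)$ as a function on the torus of Step 2. Place balls of radius $1/d$ by a Poisson process of intensity $d^d/V_d$, restricted to centres whose ball lies in $\{W_0>a\}$. Assign points as in Step 2.

The mean number of balls covering a point is at most 1. It equals 1 where $W_0>a+2$, because $e^{(a+2)/d}\ge e^{a/d}+2/d$. Let $\sigma$ be the mean ball volume per unit volume and $q$ the mean covered fraction. Then $q\ge\sigma/2$, and Lemma 5(1) gives $\liminf\sigma\ge\exp(-e^{a+2})$. Pass to a subsequence with $q\to q_\infty>0$.

Apply (13), with weight $V_d$ for lattice points and $V_dd^{-d}$ for balls:
$$\mathsf EW\le\mathsf EW_0-qa+\sigma\le\mathsf EW_0-q(1+e^\tau).$$
Up to an error tending to 0 in $L^1$, the variable $T$ equals $-\tau$ on covered points and $0$ elsewhere. Condition (8) holds as in Step 2. In Lemma 2(2) we thus have $t=-q_\infty\tau$, and
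$$\mathsf E\omega_\infty(T_\infty-t)=\gamma_{\rm e}+e^{-\gamma_{\rm e}-q_\infty\tau}(1-q_\infty+q_\infty e^\tau)\le\omega_0+q_\infty e^\tau .$$
Hence $\limsup\ell\le\omega_0-\gamma_{\rm e}-q_\infty$. By part 1 and Theorem 1(2), $\liminf(L^u-L^*)\ge q_\infty>0$ along this subsequence.

Finally, if the last assertion of the theorem failed, there would be a sequence with $\alpha\log d\to0$ and $L^u-L^*\to0$. This contradicts part 3. ∎

### D. Proof of Theorem 4

**Uniform patterns.** Fejes Tóth's moment theorem [19] concerns $n$ points in a square of area $a$ and a nondecreasing function of the distance to the nearest point. The mean of this function over the square is at least its mean over a regular hexagon of area $a/n$, with distance measured from the centre. Applying this to large squares shows that hexagons minimize $\mathsf E\rho(N/s)$, for every $s$, among uniform patterns of given cell area. They also minimize $\mathsf E\|N\|^p$.

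**A curvature bound.** Let $\alpha\le1/12$ and $\theta=2\alpha/(2-\alpha)\le2/23$. Let $e^{-\Psi}$ be the density of $\log\|Z\|$, and define $\Phi$ by $\rho(x)=\Phi(\log\|x\|)$. Then $\Phi'=2+\Psi'$.

The variable $\log A$ has a log-concave density, by Properties 1(1), and so does $\log\|G\|$. Hence $\Psi$ and $\Phi$ are convex.

By Properties 1(2), $\|Z\|^{-\theta}$ has the law of $\mathcal E/\xi$ for an independent $\xi>0$. So
$$e^{-\Psi(t)}=\theta\,\mathsf E\big[\xi e^{-\theta t}\exp(-\xi e^{-\theta t})\big]\le\theta/e .$$
Differentiating shows that $e^{\theta t}(\theta-\Psi'(t))/\theta$ is the mean of $\xi$ under the weight $\xi\exp(-\xi e^{-\theta t})$. This mean is nondecreasing in $t$.

Let $t_1\ge\mu$. A log-concave law gives mass at least $1/e$ to each side of its mean [20]. If $\Psi'(t_1)=-k<0$, convexity gives $1/e\le e^{-\Psi(t_1)}/k$, so $k\le\theta$. Therefore
$$\kappa:=\Phi'(t_1)\ge2-\theta,\qquad \kappa-\Phi'(t_1-t)\le2\theta(e^{\theta t}-1)\quad(t\ge0).$$
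Integrating,
$$\Phi(t_1-t)\le\Phi(t_1)-\kappa t+2(e^{\theta t}-1-\theta t)\qquad(t\ge0). \tag{17}$$

**The construction.** Take hexagons of area $\pi$. Their circumradius is $R=(2\pi/(3\sqrt3))^{1/2}$. Let $s$ be the strength of their error, and put $t_1=\log(R/s)$. Then $\Phi(t_1)\ge h_Z\ge\Phi(\mu)$ by Jensen's inequality, so $t_1\ge\mu$.

Form a second pattern by making the disc of radius $\delta=R/16$ about each vertex a new cell, represented by that vertex. The discs cover a fraction $a=2\delta^2$ of the plane, and $\mathsf E\log v$ decreases by
$$\Delta=-(1-a)\log(1-a)-2a\log\delta\le a(1-2\log\delta).$$
Choose the second pattern with probability $q$ and the hexagonal one otherwise, and dilate by $e^{q\Delta/2}$. This random pattern has the same $\mathsf E\log v$ as the hexagonal one. By Theorem 1(2), it suffices to show that $\mathsf E\rho(N/s)$ has negative derivative at $q=0$.

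Let $z$ be uniform on the sector $\{|z|\le1/16,\ |\arg z|\le\pi/3\}$ of the complex plane. In a disc, the old and new errors have norms distributed as $R|1-z|$ and $R|z|$. Since $\Phi'\le\kappa$ on $(-\infty,t_1]$, the derivative is at most
$$\tfrac12\kappa\Delta+a\,\mathsf E\big[\Phi(t_1+\log|z|)-\Phi(t_1+\log|1-z|)\big].$$
The variable $-\log|z|$ has the law of $\log16+\mathcal E/2$. Bound the first term in the bracket by (17), and the second by the tangent at $t_1$. The derivative is then at most
$$a\big[B-\kappa\,(\log R+\mathsf E\log|1-z|)\big], \tag{18}$$
where
$$B=2\Big[\frac{2\cdot16^\theta}{2-\theta}-1-\theta\big(\log16+\tfrac12\big)\Big].$$

We have $\mathsf Ez=\sqrt3/(16\pi)$ and $\mathsf E|z|^n=2\cdot16^{-n}/(n+2)$. The logarithmic series gives
$$\log R+\mathsf E\log|1-z|\ge\log R-\frac{\sqrt3}{16\pi}-\frac1{960}>0.059 .$$
The quantity $B$ increases with $\theta$, and $B<0.092$ at $\theta=2/23$. On the other hand, $0.059\,\kappa>0.112$. So (18) is negative.

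**Fractional moments.** Repeat the construction with $\Phi(t_1+t)=e^{pt}/p$. Then $\kappa=1$, and the last term in (17) can be replaced by $pt^2/2$. For $p\le1/100$ this gives
$$B=\frac p2\Big[\big(\log16+\tfrac12\big)^2+\tfrac14\Big]<0.055,$$
so (18) is again negative. The slab construction in the proof of Theorem 1(2) turns the random pattern into a non-random one that still improves strictly on hexagons. ∎
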